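# Limits of Homogeneous Models for $P_0$ and $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Andersen–Ye model homogenizes a monotone complementarity problem with one extra variable. Yoshise's model for $P_0$ and $P_*$ problems uses $n$ extra variables, and its handicap bound holds only where their ratios are bounded. We show that, for $n\ge2$ and any $\kappa>0$, at least $n$ extra variables are needed and the global $P_*$ property must be lost, in two settings. The first consists of column sufficient models of all $C^1$ $P_*(\kappa)$ problems whose solutions are decoded by a fixed scale-invariant analytic map on a fixed convex cone. The second consists of analytic, self-orthogonal $P_0$ models of affine $P_*(\kappa)$ problems that are linear in the data. In the second setting, Yoshise's model is the only one with $2n$ variables, up to coordinatewise changes of the data.

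## 1 Introduction

Homogeneous models let an interior point algorithm start anywhere, without a big-$\mathcal M$ constant. Ye, Todd and Mizuno [12] gave such a model for linear programs. Andersen and Ye [1] extended it to monotone complementarity problems (CPs), and later extensions [9, 14] also assume monotonicity. Yoshise [13] reached $P_0$ and $P_*$ CPs by giving each $x_i$ its own homogenizing variable $t_i$. This has two costs. The number of variables rises from $n+1$ to $2n$, and the handicap is controlled only where the ratios $t_i/t_j$ are bounded. By contrast, the artificial problem of Kojima, Megiddo, Noma and Yoshise [6], also used by Ma, Végh and Vladu [7], keeps the handicap of a linear problem. However, it needs a large constant and is not homogeneous.

We ask whether a better homogeneous model can avoid these costs. We know of no earlier lower bound or uniqueness theorem on this question. Fix $n\ge2$ and $\kappa>0$, however small.

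First consider models of all $C^1$ $P_*(\kappa)$ problems whose solutions are decoded by a fixed scale-invariant analytic map on a fixed convex cone. The continuous map defining the model may depend on the problem in any way.

- **(a)** If the model is always column sufficient, it has at least $2n$ variables. Its decoder splits into $n$ blocks that can be rescaled independently.
- **(b)** No such model, of any size, is always $P_*$. A column sufficient one fails already for the gradient of a convex function.

Next consider analytic models that are linear in the data and satisfy $z^T\Psi(z)=0$. We ask only that affine $P_*(\kappa)$ problems become $P_0$ problems.

- **(c)** Such a model has at least $2n$ variables. With exactly $2n$, it is Yoshise's model up to coordinatewise changes of the data.
- **(d)** Whatever its size, it sends some affine monotone problem outside $P_*$.

Thus the smallest size jumps from at most $n+1$ to $2n$ as soon as $\kappa$ becomes positive.

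## 2 Complementarity problems

Let $N:=\{1,\dots,n\}$ with $n\ge2$. We write $e$ for the vector of ones, $e_i$ for the unit vectors, $\circ$ for the coordinatewise product, and $[a,b]$ for the smallest box containing $a$ and $b$.

A *domain* is a product $\mathcal D\subset\mathbb R^m$ of half-lines $\mathcal D_j$, each equal to $\mathbb R_+$ or $\mathbb R_{++}$. For a continuous $F:\mathcal D\to\mathbb R^m$, put
$$\mathrm{SOL}(F):=\{z\in\mathcal D:\ F(z)\ge0,\ z\circ F(z)=0\}.$$
A point $z\in\mathcal D$ belongs to $\mathrm{SOL}(F)$ if and only if $(w-z)\circ F(z)\ge0$ for all $w\in\mathcal D$. The same condition, with a compact box $B\subset\mathcal D$ in place of $\mathcal D$, defines the problem $\mathrm{VI}(B,F)$. It has a solution by Brouwer's theorem.

**Definition 2.1** Let $\Delta(a,b):=(a-b)\circ(F(a)-F(b))$. The map $F$ is

1. *$P_0$* if for all $a\ne b$ there is a $j$ with $a_j\ne b_j$ and $\Delta_j(a,b)\ge0$;
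2. *column sufficient* if $\Delta(a,b)\le0$ implies $\Delta(a,b)=0$;
3. *$P_*(\kappa)$* if $\sum_j\max\{\Delta_j(a,b),(1+4\kappa)\Delta_j(a,b)\}\ge0$ for all $a,b$.

It is *$P_*$* if it is $P_*(\kappa)$ for some $\kappa\ge0$, and the least such $\kappa$ is its *handicap*. It is *monotone* if it is $P_*(0)$.

A $P_*$ map is column sufficient, and a column sufficient map is $P_0$. The inequality in 3 holds whenever $\sum_jw_j\Delta_j\ge0$ for some positive weights with ratios at most $1+4\kappa$. We denote by $\mathcal F_\kappa$ the class of $C^1$ $P_*(\kappa)$ functions $f:\mathbb R^n_+\to\mathbb R^n$.

Part (i) of the next lemma is a variant of the connectedness theorems in [3, 4]. Part (ii) is a quantitative substitute for the convexity of monotone solution sets.

**Lemma 2.2** *Let $F:\mathcal D\to\mathbb R^m$ be continuous and $a,b\in\mathrm{SOL}(F)$.*

**(i)** *If $F$ is column sufficient, then $\mathrm{SOL}(F)\cap[a,b]$ is connected.*

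**(ii)** *Let $F$ be $P_*(\kappa')$ and $K':=1+4\kappa'$. If $0<\lambda<\Lambda<1$ and $\Lambda\ge K'^2\lambda$, then $a+\theta\circ(b-a)\in\mathrm{SOL}(F)$ for some $\theta\in[\lambda,\Lambda]^m$.*

*Proof.* Since $a$ is a solution,
$$\Delta(p,a)\le(p-a)\circ F(p)\qquad(p\in\mathcal D),\tag{1}$$
and likewise for $b$. For small $\epsilon>0$, the intervals
$$B_j^\epsilon:=\mathcal D_j\cap[\min\{a_j,b_j\}-\epsilon,\ \max\{a_j,b_j\}+\epsilon]$$
are compact. If $p$ solves $\mathrm{VI}(B,F)$ and the $j$th side of $B$ is $B_j^\epsilon$, then
$$(p_j-a_j)F_j(p)\le0,\quad\text{and equality implies }F_j(p)\ge0=p_jF_j(p).\tag{2}$$
Indeed, $F_j(p)\ne0$ puts $p_j$ at an end of $B^\epsilon_j$, and $a_j$ is an end only when $a_j=0$.

(i) Suppose the set is a disjoint union of nonempty compact sets $Z_0$ and $Z_1$. Put $h:=\mathrm{dist}(\cdot,Z_0)-\mathrm{dist}(\cdot,Z_1)$. After shrinking the box we may assume $a\in Z_0$ and $b\in Z_1$. Let $B:=\prod_jB_j^\epsilon$. By (1), (2) and column sufficiency, every solution of $\mathrm{VI}(B,F)$ lies in $\mathrm{SOL}(F)$.

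For $\nu>0$ and $s\in[0,1]$, consider the problem on $B$ with the map $F(z)+\nu(z-(1-s)a-sb)$. Its solution is unique because $F$ is $P_0$, and hence is continuous in $s$. It equals $a$ at $s=0$ and $b$ at $s=1$, so $h$ vanishes at one of these solutions. Letting $\nu\to0$ and then $\epsilon\to0$ along subsequences gives a point of $\mathrm{SOL}(F)\cap[a,b]$ with $h=0$. This is impossible.

(ii) Let $J:=\{j:a_j\ne b_j\}$. Let $B$ have sides $a_j+[\lambda,\Lambda](b_j-a_j)$ for $j\in J$ and $B_j^\epsilon$ for $j\notin J$, and let $p$ solve $\mathrm{VI}(B,F)$. For $j\in J$, write $p_j=a_j+\theta_j(b_j-a_j)$ and $g_j:=(b_j-a_j)F_j(p)$. Then $g_j>0$ implies $\theta_j=\lambda$, and $g_j<0$ implies $\theta_j=\Lambda$. Put
$$\alpha:=\sum_{g_j>0}g_j,\qquad\beta:=-\sum_{g_j<0}g_j,\qquad\gamma:=-\sum_{j\notin J}(p_j-a_j)F_j(p)\ge0.$$
The $P_*(\kappa')$ inequalities for $(p,a)$ and $(p,b)$, together with (1), give
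$$K'\lambda\alpha\ge\Lambda\beta+\gamma,\qquad K'(1-\Lambda)\beta\ge(1-\lambda)\alpha+\gamma.$$
Since $\Lambda(1-\lambda)>K'^2\lambda(1-\Lambda)$, these force $\alpha=\beta=\gamma=0$. By (2), $p\in\mathrm{SOL}(F)$. Now let $\epsilon\to0$. ∎

## 3 Homogeneous models

With $X:=\operatorname{diag}x$ and $T:=\operatorname{diag}t$, the maps of Andersen and Ye [1] and of Yoshise [13] are
$$\phi_f(x,\tau):=\begin{pmatrix}\tau f(x/\tau)\\-x^Tf(x/\tau)\end{pmatrix},\qquad\psi_f(x,t):=\begin{pmatrix}Tf(T^{-1}x)\\-Xf(T^{-1}x)\end{pmatrix}.$$
They are defined on $\mathbb R^n_+\times\mathbb R_{++}$ and $\mathbb R^n_+\times\mathbb R^n_{++}$, respectively. In each case a point solves the model exactly when $x/\tau$, or $T^{-1}x$, solves the original problem. We take this property as the definition.

**Definition 3.1** A *homogeneous model of size $m$* for $\mathcal F_\kappa$ consists of

1. a domain $\mathcal D\subset\mathbb R^m$ and a convex cone $\Omega\subset\mathcal D$, with relative interior $\Omega^\circ$;
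2. a continuous *decoder* $Y:\Omega\to\mathbb R^n_+$, real analytic on $\Omega^\circ$, with $Y(\Omega)\supset\mathbb R^n_{++}$ and $Y(\lambda z)=Y(z)$ for $\lambda>0$;
3. for each $f\in\mathcal F_\kappa$, a continuous map $\Psi_f:\mathcal D\to\mathbb R^m$ such that
$$\mathrm{SOL}(\Psi_f)=\{z\in\Omega:\ Y(z)\in\mathrm{SOL}(f)\}.$$

Both models above have $\Omega=\mathcal D$. A smaller $\Omega$ allows side constraints, such as $t_1=t_2$ or $t_i\le2t_j$. Nothing is assumed about how $\Psi_f$ is obtained from $f$. Taking $f=0$ shows that $\Omega$ is closed in $\mathcal D$.

The map $\phi_f$ is monotone when $f$ is [1]. The next lemma is essentially Yoshise's [13, Lemma 3.1], and it shows that size $2n$ is attained in our theorems.

**Lemma 3.2** *If $f$ is $P_0$, then so is $\psi_f$. If $f$ is $P_*$, then $\psi_f$ is column sufficient.*

*Proof.* Take two points $(x,t)$ and $(x',t')$, with $y=T^{-1}x$ and $y'=T'^{-1}x'$. The entries of $\Delta$ for $\psi_f$ that belong to $x_i$ and $t_i$ add up to
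$$t_it_i'\,(y_i-y_i')(f_i(y)-f_i(y')).$$
If $f$ is $P_0$ and the points differ, this sum is nonnegative for some $i$ with $(x_i,t_i)\ne(x_i',t_i')$. That gives the first claim. If $f$ is $P_*$ and $\Delta\le0$, then all $n$ sums are nonpositive and hence zero. So $\Delta=0$. ∎

## 4 Main results

**Assumption 4.1** *$\kappa>0$, and a homogeneous model of size $m$ for $\mathcal F_\kappa$ is given in which every $\Psi_f$ is column sufficient.*

**Theorem 4.2** *Under Assumption 4.1 there are disjoint sets $S_1,\dots,S_n\subset\{1,\dots,m\}$ with the following properties.*

**(i)** *On $\Omega^\circ$, $Y_i$ depends only on the variables in $S_i$, and $|S_i|\ge2$. In particular, $m\ge2n$.*

**(ii)** *The projection of $\Omega^\circ$ to the variables in $S_1\cup\dots\cup S_n$ is the product of its projections to the sets $S_i$.*

**(iii)** *If $m=2n$, the variables can be named $(x,t)$ so that $Y_i=\varphi_i(x_i/t_i)$ on $\Omega^\circ$, with each $\varphi_i$ strictly increasing.*

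By (ii), the $n$ blocks can be rescaled independently. Yoshise assumes that the ratios $t_i/t_j$ stay bounded along the trajectory [13, Assumption 4.3]. No such bound can be built into $\Omega$ without losing column sufficiency.

**Theorem 4.3** *Suppose that Assumption 4.1 holds.*

**(i)** *For every $\kappa'\ge0$ there is an affine monotone $f$ such that $\Psi_f$ is not $P_*(\kappa')$.*

**(ii)** *There is a convex $C^2$ function whose gradient $f$ has the property that $\Psi_f$ is not $P_*$.*

*Consequently, for $\kappa>0$, no homogeneous model for $\mathcal F_\kappa$ consists only of $P_*$ maps.*

These theorems use nonlinear problems as tests. Affine tests and the $P_0$ property suffice when the model is linear in the data. Suppose that $\Psi_f(z)$ is linear in $f$ and, for $z>0$, vanishes exactly when $f(Y(z))=0$. Subtracting the constant $f(Y(z))$ from $f$ shows that $\Psi_f(z)=A(z)f(Y(z))$, where $A(z)$ has rank $n$. Both $\phi_f$ and $\psi_f$ have this form. Both are also self-orthogonal, meaning $z^T\Psi_f(z)=0$, which is why their feasible points are complementary.

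**Assumption 4.4**

**(i)** *$Y:\mathbb R^m_{++}\to\mathbb R^n_{++}$ is analytic and onto, and $Y(\lambda z)=Y(z)$ for $\lambda>0$.*

**(ii)** *$A:\mathbb R^m_{++}\to\mathbb R^{m\times n}$ is analytic, with $\operatorname{rank}A(z)=n$ and $z^TA(z)=0$ for all $z$.*

**(iii)** *$\kappa>0$, and $\Psi_f(z):=A(z)f(Y(z))$ is $P_0$ on $\mathbb R^m_{++}$ for every affine $f\in\mathcal F_\kappa$.*

**Theorem 4.5** *Suppose that Assumption 4.4 holds.*

**(i)** *$m\ge2n$.*

**(ii)** *If $m=2n$, then after a permutation of the variables*
$$\Psi_f=\psi_{\tilde f},\qquad\tilde f_i(y):=c_if_i(\varphi_1(y_1),\dots,\varphi_n(y_n)).$$
*Here the constants $c_i>0$ and the increasing bijections $\varphi_i$ of $\mathbb R_{++}$ do not depend on $f$.*

**(iii)** *For some affine monotone $f$, the map $\Psi_f$ is not $P_*$.*

Conversely, every model in (ii) preserves the $P_0$ property, by Lemma 3.2.

## 5 Proofs

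Put $K:=1+4\kappa>1$. Assumption 4.1 is in force in Sections 5.1–5.3.

### 5.1 Mixing decoded points

**Lemma 5.1** *For $a,b\in\Omega$ and $I\subset N$, there is a $p\in\Omega\cap[a,b]$ with $Y_i(p)=Y_i(b)$ for $i\in I$ and $Y_i(p)=Y_i(a)$ for $i\notin I$.*

*Proof.* Let $\Theta$ be the set of $\theta\in[0,1]^n$ such that
$$Y(a)+\theta\circ(Y(b)-Y(a))\in Y(\Omega\cap[a,b])\quad\text{for all }a,b\in\Omega.$$
We must show that $\Theta\supset\{0,1\}^n$.

We first show that $\Theta$ contains a neighborhood of $e/2$. Put
$$\rho_i(r):=r+\frac{1/2-\theta_i}{\sin\pi\theta_i}\,\sin\pi r.$$
Then $\rho_i(0)=0$, $\rho_i(\theta_i)=1/2$ and $\rho_i(1)=1$. For $\theta$ near $e/2$, all derivatives $\rho_i'$ lie in $[2/(K+1),\,2K/(K+1)]$.

Let $\bar y:=Y(a)$ and $d:=Y(b)-\bar y$. We may assume $d\ne0$. Define $g:\mathbb R^n\to\mathbb R^n$ by
$$g_i(y):=d_i\,\rho_i\big((y_i-\bar y_i)/d_i\big)\ \text{ if }d_i\ne0,\qquad g_i(y):=y_i-\bar y_i\ \text{ if }d_i=0.$$
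This map is injective and sends $\bar y$, $\bar y+\theta\circ d$ and $\bar y+d$ to $0$, $d/2$ and $d$.

Let $L$ be the orthogonal projection onto $d^\perp$, and let $f(y):=Lg(y)$. For any $y,y'$ we have $g(y)-g(y')=w\circ(y-y')$, with positive weights $w_i$ whose ratios are at most $K$. Therefore
$$\sum_iw_i(y_i-y_i')(f_i(y)-f_i(y'))=\|f(y)-f(y')\|^2,$$
so $f\in\mathcal F_\kappa$. If $y\in\mathrm{SOL}(f)$, then $(y-\bar y)\circ f(y)\le0$, and the identity with $y'=\bar y$ gives $f(y)=0$.

Thus $a,b\in\mathrm{SOL}(\Psi_f)$, and $z\mapsto g(Y(z))$ sends $\mathrm{SOL}(\Psi_f)\cap[a,b]$ into the line $\mathbb Rd$. The image is connected by Lemma 2.2(i) and contains $0$ and $d$. So it contains $d/2$, which proves $\theta\in\Theta$.

We finish with a device familiar from the Stone–Weierstrass theorem [5]. The set $\Theta$ is closed, because $\Omega\cap[a,b]$ is compact. It is stable under $\theta\mapsto e-\theta$, by exchanging $a$ and $b$. It is stable under coordinatewise products, because $[a,p]\subset[a,b]$ for $p\in[a,b]$. So, along with $\theta$, it contains the vectors with entries
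$$1-(1-\theta_i^k)^{2^k}\qquad(k\ge1).$$
These entries tend to $1$ if $\theta_i>1/2$, and to $0$ if $\theta_i<1/2$. ∎

### 5.2 Proof of Theorem 4.2

Let $V$ be the linear span of $\Omega$. A nonzero vector of $V$ is *elementary* if its support is minimal. We use two standard facts [10, Section 22].

- **(E1)** A vector of $V$ supported inside the support of an elementary vector $u$ is a multiple of $u$.
- **(E2)** Every $w\in V$ is a sum of elementary vectors supported inside $\operatorname{supp}w$.

Let $W_i:=\{v\in V:\ \partial_vY_i\equiv0\text{ on }\Omega^\circ\}$. This is a proper subspace of $V$, since $Y_i$ is not constant. An elementary vector outside $W_i$ is said to have *type $i$*. Let $V_i$ be the span of the vectors of type $i$, and let $S_i$ be the union of their supports.

**Step 1. An elementary vector has at most one type.**

Suppose $u$ has types $i\ne k$. By analyticity, $\partial_uY_i$ and $\partial_uY_k$ are both nonzero at some $a\in\Omega^\circ$. For $b=a+\epsilon u$ with small $\epsilon>0$, both $Y_i$ and $Y_k$ are injective on the segment from $a$ to $b$. By (E1), this segment equals $\Omega\cap[a,b]$. Lemma 5.1 gives a point on it with $Y_i=Y_i(b)$ and $Y_k=Y_k(a)$. That point would equal both $b$ and $a$.

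It follows that $V_i\subset W_k$ for $k\ne i$.

**Step 2. If $u$ has type $i$, $v$ is elementary, and their supports meet, then $v\in V_i$.**

This is closely related to Tutte's path theorem for matroids [11]. We prove it by induction on the size of $U:=\operatorname{supp}u\cup\operatorname{supp}v$.

We may assume $v\in W_i$. Choose $j$ in both supports and put $w:=u-(u_j/v_j)v$, so that $w\notin W_i$. By (E2), $w=\sum_lw^l$ with elementary vectors $w^l$ supported in $U\setminus\{j\}$. One of them, say $u'$, has type $i$. By minimality of supports, no $w^l$ is supported inside $\operatorname{supp}u$ or inside $\operatorname{supp}v$. So the support of each $w^l$ meets both $\operatorname{supp}v$ and $U\setminus\operatorname{supp}v$.

If $\operatorname{supp}u'\cup\operatorname{supp}v\ne U$, the induction hypothesis applies to $(u',v)$. Otherwise $\operatorname{supp}u'\supset U\setminus\operatorname{supp}v$, and the hypothesis applies to every pair $(u',w^l)$. Then $w\in V_i$, and hence $v\in V_i$.

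**Step 3. Proof of (i).**

By Steps 1 and 2, the sets $S_i$ are disjoint. Moreover, every elementary vector either lies in some $V_i$, or has no type and is supported outside $\bigcup_iS_i$. Let $V_0$ be the span of the vectors of the latter kind. Then
$$V=V_0\oplus V_1\oplus\dots\oplus V_n,$$
and every summand other than $V_i$ lies in $W_i$. For $i\in N$, the component $z^{(i)}\in V_i$ of $z\in V$ is obtained by keeping the coordinates in $S_i$.

The set $Q_i:=\{z^{(i)}:z\in\Omega^\circ\}$ is an open convex cone in $V_i$. Since $\Omega^\circ$ is convex, there is a scale-invariant analytic function $\eta_i$ on $Q_i$ with
$$Y_i(z)=\eta_i(z^{(i)})\tag{3}$$
on $\Omega^\circ$. By continuity, (3) holds for every $z\in\Omega$ with $z^{(i)}\in Q_i$. If $\dim V_i=1$, then $Q_i$ would be a ray and $\eta_i$ would be constant. Hence $|S_i|\ge\dim V_i\ge2$.

**Step 4. If $u\in V_i$ is elementary, then $\eta_i$ is constant or injective on each segment in $Q_i$ parallel to $u$.**

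Suppose $\eta_i$ takes the value $r$ at two points of the segment. Choose $a,b\in\Omega^\circ$ having these two points as their $V_i$-components. The monotone function $f(y):=(y_i-r)e_i$ has solution set $\{y\ge0:y_i=r\}$.

By Lemma 2.2(i) and (E1), the $V_i$-components of the points of $\mathrm{SOL}(\Psi_f)\cap[a,b]$ fill the segment from $a^{(i)}$ to $b^{(i)}$. By (3), $\eta_i=r$ there. By analyticity, $\eta_i=r$ on the whole segment.

This proves (iii). Indeed, if $m=2n$, each $Q_i$ is an open convex cone in $\mathbb R^2_{++}$, and $\eta_i=\varphi_i(x_i/t_i)$ with $\varphi_i$ analytic and nonconstant. Step 4 along the $x_i$-axis shows that $\varphi_i$ is strictly monotone. If it is decreasing, exchange the names $x_i$ and $t_i$.

**Step 5. Proof of (ii).**

Let $Q$ be the projection of $\Omega^\circ$ to $V_1\oplus\dots\oplus V_n$. It is an open convex cone in that space. We claim that, for $u$ of type $i$ and $v$ of type $k\ne i$,
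$$q\in Q\ \text{ and }\ q+u+v\in Q\quad\Longrightarrow\quad q+u\in\overline Q.\tag{4}$$

By density, we may assume that $\partial_u\eta_i(q^{(i)})$ and $\partial_v\eta_k(q^{(k)})$ are nonzero. Let $a,b\in\Omega^\circ$ project to $q$ and $q+u+v$. Lemma 5.1 gives $p\in\Omega\cap[a,b]$ with $Y_i(p)=Y_i(b)$ and $Y_k(p)=Y_k(a)$. By (E1), $p$ projects to $q+su+s'v$ with $s,s'\in[0,1]$. By (3) and Step 4, $s=1$ and $s'=0$. This proves (4).

A full-dimensional closed convex set is the intersection of its tangent half-spaces, that is, of those that are the unique supporting half-space at some point [10, Theorem 18.8]. Let $\{\ell\ge0\}$ be tangent to the cone $\overline Q$ at $q_0$. Then $\ell(q_0)=0$. By uniqueness, $q_0+\epsilon d\in Q$ for small $\epsilon>0$ whenever $\ell(d)>0$.

Suppose $\ell$ is nonzero on both $V_i$ and $V_k$, where $i\ne k$. Choose $u$ of type $i$, $v$ of type $k$, and a vector $d$, such that
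$$\ell(u)=-2,\qquad\ell(v)=2,\qquad\ell(d)=1.$$
For small $\epsilon$, both $q_0+\epsilon d$ and $q_0+\epsilon(d+u+v)$ lie in $Q$. By (4), $q_0+\epsilon(d+u)\in\overline Q$. But $\ell$ is negative at this point, a contradiction.

So each tangent half-space constrains a single $V_i$. Hence $\overline Q$ is a product, and so is its interior $Q$. ∎

### 5.3 Proof of Theorem 4.3

The idea is that $Y_1$ takes arbitrarily large values on a bounded set, by scale invariance. Lemma 2.2(ii) then yields a solution at which $Y_2$ has advanced but $Y_1$ has not.

Choose $v$ of type 2 and $c\in Q_2$ such that $c+v\in Q_2$ and $\chi(s):=\eta_2(c+sv)$ is strictly increasing on $[0,1]$. For $k\ge1$, put $s_k:=1-1/k$ and $\beta_k:=\chi(s_k)$. The set $\eta_1(Q_1)=Y_1(\Omega^\circ)$ is an interval whose closure contains $\mathbb R_{++}$, so it contains $\mathbb R_{++}$.

Start from $\alpha_1:=1$ and $\sigma_0:=1$. Given $\alpha_k$, choose a unit vector $a^k\in Q_1$ with $\eta_1(a^k)=\alpha_k$. Choose $\Lambda_k\in(0,1)$ so small that
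$$a\in V_1,\ \|a-a^k\|\le2\Lambda_k\quad\Longrightarrow\quad a\in Q_1\ \text{ and }\ \eta_1(a)\le\alpha_k+1.$$
Then define
$$\lambda_k:=\Lambda_k/(k+1)^2,\qquad\delta_k:=\chi\big(s_k+\lambda_k(s_{k+1}-s_k)\big)-\beta_k>0,$$
$$\sigma_k:=\max\{\sigma_{k-1},\,2/\delta_k\},\qquad\alpha_{k+1}:=\alpha_k+\sigma_k(\beta_{k+1}-\beta_k),$$
$$\ell_k(y):=\alpha_k+\sigma_k(y_2-\beta_k)-y_1.$$

By Theorem 4.2(ii), there is a $z^k\in\Omega^\circ$ whose $V_1$- and $V_2$-components are $a^k$ and $c+s_kv$. Thus $Y_1(z^k)=\alpha_k$ and $Y_2(z^k)=\beta_k$. The function $\ell_k$ vanishes at $Y(z^k)$ and at $Y(z^{k+1})$. Since the slopes $\sigma_k$ are nondecreasing, $\ell_l(Y(z^k))\le0$ for all $k$ and $l$.

*Claim.* Let $f\in\mathcal F_\kappa$. Suppose that $\mathrm{SOL}(f)$ contains $Y(z^k)$ and $Y(z^{k+1})$, and that $\ell_k\le0$ on $\mathrm{SOL}(f)$. Then $\Psi_f$ is not $P_*(\kappa')$ when $4\kappa'\le k$.

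Suppose otherwise. Lemma 2.2(ii) gives a point
$$p=z^k+\theta\circ(z^{k+1}-z^k)\in\mathrm{SOL}(\Psi_f),\qquad\theta\in[\lambda_k,\Lambda_k]^m.$$
We have $\|p^{(1)}-a^k\|\le2\Lambda_k$, so $Y_1(p)\le\alpha_k+1$ by (3). By (E1), $p^{(2)}=c+sv$ with $s_k+\lambda_k(s_{k+1}-s_k)\le s\le s_{k+1}$. So $Y_2(p)\ge\beta_k+\delta_k$. Hence
$$\ell_k(Y(p))\ge\sigma_k\delta_k-1\ge1,$$
although $Y(p)\in\mathrm{SOL}(f)$. This proves the claim.

If $f$ is the gradient of a convex function, then $\mathrm{SOL}(f)$ is the set of minimizers of that function on $\mathbb R^n_+$. For (i), apply the claim to the gradient of $\ell_k^2$ with $k\ge4\kappa'$. For (ii), apply it for every $k$ to the gradient of
$$\Phi:=\sum_{l\ge1}2^{-l}\left(\frac{\max\{\ell_l,0\}}{1+|\ell_l(0)|+\|\nabla\ell_l\|}\right)^3.$$
This series converges in $C^2$ on bounded sets. Its sum is convex, and its minimizers on $\mathbb R^n_+$ are the points at which every $\ell_l\le0$.

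The last assertion of the theorem follows because $P_*$ maps are column sufficient. ∎

### 5.4 Proof of Theorem 4.5

Let $a_j(z)\in\mathbb R^n$ be the $j$th row of $A(z)$, and put $b_j:=\partial_jY$. Their entries are written $a_{ji}$ and $b_{ji}$. For an affine $f$ with matrix $M$ and value $v=f(Y(z))$, the Jacobian $H$ of $\Psi_f$ at $z$ is
$$H_{jk}=(\partial_ka_j)^Tv+a_j^TMb_k.$$
At any given $z$, we may choose $v\in\mathbb R^n$ and the $P_*(\kappa)$ matrix $M$ independently.

The Jacobian of a $C^1$ $P_0$ function on an open rectangle has nonnegative principal minors [8]. In particular $H_{jj}\ge0$, and $H_{jj}=0$ implies $H_{jk}H_{kj}\le0$. We also use the fact that a product of analytic functions vanishes identically only if one factor does.

**Step 1. Diagonal entries.**

Taking $M=0$ gives $\partial_ja_j\equiv0$. For $i\ne l$ and $r,r'\in[1,K]$, the matrices $\pm(re_ie_l^T-r'e_le_i^T)$ are $P_*(\kappa)$. Hence $ra_{ji}b_{jl}=r'a_{jl}b_{ji}$ for all such $r$ and $r'$. Since $K>1$, this gives $a_{ji}b_{jl}\equiv0$.

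The indices $j$ therefore split into the following sets:

- $R_0$, where $a_j\equiv0$;
- $R_1$, where $a_j\not\equiv0$ and $b_j\equiv0$;
- $S_i$ for $i\in N$, where $a_j$ and $b_j$ are everywhere multiples of $e_i$ and neither vanishes identically.

**Step 2. If $k\in S_i$, and $j\in R_1$ or $j\in S_l$ with $l\ne i$, then $\partial_ja_k\equiv0$.**

First let $j\in R_1$. Then $H_{jj}=0$, so
$$\big((\partial_ja_k)^Tv\big)\big((\partial_ka_j)^Tv+a_j^TMb_k\big)\le0.$$
On a dense set of points, $a_j\ne0$ and $b_k\ne0$. At such a point choose a monotone $M$ with $a_j^TMb_k\ne0$. This is possible because the monotone matrices span $\mathbb R^{n\times n}$. Taking small $v$ of both signs gives $\partial_ja_k=0$.

Now let $j\in S_l$. Take $M=e_le_i^T-e_ie_l^T$ and $v=re_i$. Then $H_{jj}=0$, so
$$(r\,\partial_ja_{ki}-a_{ki}b_{jl})\,a_{jl}b_{ki}\le0\qquad\text{for all }r\in\mathbb R.$$
Hence $\partial_ja_{ki}\equiv0$.

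**Step 3. Proof of (i).**

Apply the product of the commuting operators $1-z_j\partial_j$, over $j\in R_1$, to the identity $\sum_kz_ka_k=0$. Each term with $k\in R_1$ is annihilated, because $(1-z_k\partial_k)(z_ka_k)=-z_k^2\partial_ka_k=0$. The other terms are unchanged, by Step 2. Consequently
$$\sum_{k\in S_i}z_ka_{ki}=0\quad(i\in N),\qquad\sum_{j\in R_1}z_ja_j=0.\tag{5}$$
In particular, a nonempty $S_i$ has at least two elements.

Let $E:=\{i:S_i=\emptyset\}$ and $d:=|E|$. If $d=0$, then $m\ge2n$.

Suppose $d>0$. The $d$ columns of $A$ indexed by $E$ are independent, supported in $R_1$, and orthogonal to the positive vector $z$. So $|R_1|\ge d+1$. The smooth map $(Y_i)_{i\in E}$ depends only on the variables in $R_0$ and is onto $\mathbb R^d_{++}$. So $|R_0|\ge d$. Hence
$$m\ge2(n-d)+(d+1)+d=2n+1.$$

**Step 4. Proof of (ii).**

If $m=2n$, then $R_0=R_1=\emptyset$ and each $S_i$ consists of two variables $x_i$ and $t_i$. The function $Y_i$ depends on these two alone, so $Y_i=\varphi_i(x_i/t_i)$.

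By (5), the two corresponding rows of $A$ are $c_it_ie_i$ and $-c_ix_ie_i$ for some function $c_i$. This function is independent of $x_i$ and $t_i$ by Step 1, and of the other variables by Step 2. So it is a nonzero constant. Exchanging $x_i$ and $t_i$ if necessary, we have $c_i>0$.

When $M$ is the identity, the diagonal entry of $H$ at $x_i$ is $c_i\varphi_i'$, so $\varphi_i'\ge0$. As $\varphi_i$ is analytic and onto, it is an increasing bijection.

**Step 5. Proof of (iii).**

Suppose that $\Psi_f$ is $P_*$ for every affine monotone $f$. Passing to the limit in difference quotients shows that
$$\sum_j\max\{\xi_j(H\xi)_j,\ K'\xi_j(H\xi)_j\}\ge0\qquad(\xi\in\mathbb R^m),\tag{6}$$
where $K'\ge1$ depends on $f$ but not on $z$.

Let $j\in R_0$, take $v=0$, and let $M$ be the identity. Row $j$ of $H$ is zero. Using $\xi=e_j+\epsilon e_k$ in (6), with small $\epsilon$ of both signs, shows that column $j$ is zero too. That is, $Ab_j=0$, and so $b_j=0$. Thus $Y$ does not depend on the variables in $R_0$, and $E=\emptyset$ by Step 3.

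Now take $f(y)=(y_2,-y_1,0,\dots,0)$, and fix $j\in S_2$. For $k\in S_1$, Steps 1 and 2 give
$$H_{jj}=H_{kk}=0,\qquad H_{kj}=a_{k1}b_{j2},\qquad H_{jk}=-a_{j2}b_{k1}.$$
By (6) with $\xi=e_j\pm e_k$, if $H_{kj}\ne0$, then $H_{jk}$ has the opposite sign and $|H_{jk}|\ge|H_{kj}|/K'$.

Choose $z$ at which $a_{j2}$, $b_{j2}$ and all $a_{k1}$ with $k\in S_1$ are nonzero. By (5), some $k\in S_1$ has $a_{k1}a_{j2}b_{j2}<0$. None of these three factors depends on $z_k$. Hence, as $z_k$ increases to infinity with the other variables fixed,
$$\partial_kY_1=b_{k1}\le-\frac{|a_{k1}b_{j2}|}{K'|a_{j2}|}.$$
The right side is a negative constant, which contradicts $Y_1>0$. ∎

## 6 Concluding remarks

The model $\phi_f$ shows that all three theorems need $\kappa>0$. Two further examples explain why the two settings are treated separately.

First, column sufficiency cannot be weakened to $P_0$ in Theorem 4.2. On $\mathbb R^n_+\times\mathbb R^3_{++}$, put $Y:=x/\tau$, $r:=\|\min\{Y,f(Y)\}\|^2$ and
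$$\Psi_f(x,\tau,\rho,\sigma):=(0,\,0,\,\sigma r,\,-\rho r).$$
This is a homogeneous model of size $n+3$. It is $P_0$ for every $f$, but it is not linear in $f$.

Second, Theorems 4.2 and 4.3 fail if the model need only handle affine problems. The solution set of an affine $P_*$ problem is closed and convex [2]. Let $g$ be the gradient of the squared distance to that set, or $g=-e$ if the set is empty. Then $\Psi_f:=\phi_g$ is a monotone model of size $n+1$. It presupposes the solution set, which linearity in the data rules out.

Our results concern the models and are not lower bounds on running time. They show that, within the two settings, the analysis of a homogeneous algorithm for all $P_*(\kappa)$ problems cannot rest on a finite handicap of the model over its whole domain. We leave open the case in which $\Omega$ is nonconvex or depends on $f$, and the corresponding questions over symmetric cones.
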